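# The Curvature of the Domain and the Complexity of Fixed Points of Nonexpansive Nonself-Mappings in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $C$ be a closed convex subset of an infinite-dimensional Hilbert space $H$, and let $S:C\to H$ be nonexpansive, with a fixed point within distance $R$ of a starting point in $C$. We ask how many evaluations of $S$ are needed, in the worst case, to find $x\in C$ with $\|x-Sx\|\le\varepsilon$. For self-mappings, $2R/\varepsilon$ evaluations suffice. We prove that for nonself-mappings this order is lost on every $C\ne H$ with nonempty interior: if $C$ contains a ball of radius $\rho$, even a randomized method needs $(\rho/2-o(1))\varepsilon^{-1}\log(1/\varepsilon)$ evaluations as $\varepsilon\to0$. A two-stage iteration attains this order when $C$ is strongly convex, and needs at most $(1+o(1))R^2/\varepsilon^2$ evaluations on any $C$. The last bound is sharp on half-spaces, where the shrinking projection method is therefore optimal up to a factor $4+o(1)$. Every exponent between $1$ and $2$ occurs for some $C$. We also give an application to variational inequalities.

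**Key words and phrases:** *Hilbert space, nonexpansive nonself-mapping, shrinking projection method, oracle complexity, Dvoretzky's theorem, inverse-strongly monotone mapping.*

**Math. Subj. Class.:** *47H09, 47J25, 52A23, 90C60.*

## 1 Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We study mappings $S:C\to H$ that are nonexpansive, that is, $1$-Lipschitz. We do not assume $S(C)\subset C$. The fixed point set of $S$ is written $F(S)$.

Shinzato and Takahashi [13] used the shrinking projection method of Takahashi, Takeuchi and Kubota [14] to find a fixed point of such a mapping that also solves an equilibrium problem and a variational inequality. If the latter two problems are trivial and there is no relaxation, their scheme reads

$$C_0=C,\qquad C_{n+1}=\{z\in C_n:\|Sx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{1.1}$$

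It needs no boundary condition on $S$; see also Matsushita and Takahashi [8]. The estimates in [13] show that (1.1) reaches $\|x_n-Sx_n\|\le\varepsilon$ within $O(\varepsilon^{-2})$ steps. For self-mappings, Halpern's iteration [5] has a much better guarantee.

**Theorem 1.1** (Lieder [7]). *Let $T:C\to C$ be nonexpansive, let $p\in F(T)$ and $x_0\in C$, and put $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$. Then $\|x_n-Tx_n\|\le 2\|x_0-p\|/(n+1)$ for all $n\ge0$.*

This is stated in [7] for $C=H$, and the general case follows by using $TP_C$. Park and Ryu [12] proved that for $C=H$ no deterministic method has a better worst-case bound. Jang and Ryu [6] showed that derivatives do not help, and Bravo, Cominetti and Lee [2] optimized Halpern's iteration in normed spaces. Diakonikolas [3] obtained the order $1/n$ under constraints. However, her result, like Theorem 1.1 applied to $P_CS$, controls a projected residual such as $\|x-P_CSx\|$, which does not see how far $Sx$ lies from $C$.

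This leads to the question: *what does it cost to allow $S(C)\not\subset C$, as in [13]?* We have not found it treated in the literature. In this paper we show that there is a cost on every proper convex body, and that its size depends on the curvature of the boundary. Let $\mathcal N(\varepsilon)$ be the worst-case number of evaluations needed to find $x\in C$ with $\|x-Sx\|\le\varepsilon$, starting within distance $R$ of a fixed point. For fixed $C$ and $R$, as $\varepsilon\to0$, we prove the following.

1. If $C\neq H$ contains a ball of radius $\rho$, then $\mathcal N(\varepsilon)\ge(\rho/2-o(1))\varepsilon^{-1}\log(1/\varepsilon)$. No smoothness or boundedness of $C$ is required (Theorem 3.5).
2. This order is attained if $C$ is also strongly convex, and each order $\varepsilon^{-\beta}$ with $1<\beta<2$ occurs for some convex body (Theorem 4.2).
3. Always $\mathcal N(\varepsilon)\le(1+o(1))R^2/\varepsilon^2$, with equality for half-spaces. There the order of (1.1) cannot be improved by any method (Theorems 3.2 and 4.1).

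We also find the exact leading term for ellipsoids under a spectral condition. Finally, we quantify the relation $\|Au_n-Au\|\to0$, which is a central step of the proof in [13].

Several tools are borrowed. Shift operators as hard instances come from Nemirovsky and Yudin [11] and from [12]. Thresholding as a defence against randomized methods comes from Woodworth and Srebro [17]. Dvoretzky's theorem was used for lower bounds in convex minimization by Guzmán and Nemirovski [4]. The contraction of projections onto strongly convex sets is known; see Balashov and Golubev [1]. Our new step is to combine a shift along the boundary of $C$ with a translation across it, and to fit the decay of the shifted coordinates to an almost rotationally symmetric section of $C$.

## 2 Preliminaries

Fix $R>0$. A *problem* is a pair $(S,x_0)$, where $S:C\to H$ is nonexpansive, $x_0\in C$, and $\|x_0-p\|\le R$ for some $p\in F(S)$. A *method with $N$ evaluations* chooses $w_0,\dots,w_N\in C$ and outputs $w_N$. Each $w_k$ is an arbitrary function of $x_0$, a random seed, and the answers $Sw_0,\dots,Sw_{k-1}$. The method may use full knowledge of $C$, $R$ and $\varepsilon$.

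We define $\mathcal N(\varepsilon)$ as the least $N$ for which some method achieves $\|w_N-Sw_N\|\le\varepsilon$ with probability at least $1/2$ on every problem; these events are assumed measurable. Our upper bounds use deterministic methods, so all results also hold for the deterministic complexity. All asymptotic notation refers to $\varepsilon\to0$ with $C$ and $R$ fixed.

A vector $z$ is *normal* to $C$ at $x\in C$ if $\langle z,y-x\rangle\le0$ for all $y\in C$. For example, $w-P_Cw$ is normal at $P_Cw$. We write $B_W(s)$ for the closed ball of radius $s$ about $0$ in a subspace $W$.

We use two measures of curvature, with $\inf\emptyset=\infty$. The first is a modulus of convexity. Put $\sigma(t)=0$ for $t\le0$, and for $t>0$ put

$$\sigma(t)=\inf\{\langle\nu,x-y\rangle: x,y\in C,\ \|x-y\|\ge t,\ \nu\text{ is a unit normal at }x\}.$$

The function $\sigma$ is nondecreasing. If $z$ is normal at $x$, then, with $0\cdot\infty=0$,

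$$\langle z,x-y\rangle\ge\|z\|\,\sigma(\|x-y\|)\qquad(y\in C). \tag{2.1}$$

We call $C$ *$\kappa$-strongly convex*, where $\kappa>0$, if $\sigma(t)\ge\kappa t^2/2$ for all $t>0$.

The second measures how close to the boundary a flat disc can lie. For $s>0$, let $\omega(s)$ be the infimum of all $h\ge0$ for which there are $a\in C$, a unit vector $\nu$ and an infinite-dimensional closed subspace $W\perp\nu$ with

$$a+B_W(s)\subset C\subset\{y:\langle\nu,y-a\rangle\le h\}. \tag{2.2}$$

We need two classical results. The second is the functional form of Dvoretzky's theorem.

**Lemma 2.1** (Kirszbraun and Valentine [16]). *A nonexpansive mapping from any subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** (Milman [9]; see [10]). *For $k\in\mathbb N$ and $\Lambda,\delta>0$, there is $n$ such that every $\Lambda$-Lipschitz real function on the unit sphere of an $n$-dimensional Euclidean space has oscillation at most $\delta$ on the unit sphere of some $k$-dimensional subspace.*

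**Lemma 2.3.** *Let $W\subset H$ be an infinite-dimensional subspace, let $g:B_W(s)\to\mathbb R$ be $\Lambda$-Lipschitz, and let $k\in\mathbb N$ and $\delta>0$. There is a $k$-dimensional subspace $V\subset W$ such that $g$ has oscillation at most $\delta$ on each sphere $\{v\in V:\|v\|=\tau\}$, $0\le\tau\le s$.*

*Proof.* Take a finite $\delta/(4\Lambda)$-net of $[0,s]$. Apply Lemma 2.2 with tolerance $\delta/2$ to these radii in turn, each time inside the preceding subspace and starting from a sufficiently large dimension. The Lipschitz condition then covers the other radii. $\square$

## 3 Complexity theorems

In this section we bound $\mathcal N(\varepsilon)$ from above by means of $\sigma$ and from below by means of $\omega$.

For the upper bound, let $S:C\to H$ be nonexpansive, put $T=P_CS$, and fix $\eta>0$. Starting from $x_0\in C$, define

$$x_{n+1}=\begin{cases}\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n,&\|x_n-Tx_n\|>\eta,\\[2pt] Tx_n,&\|x_n-Tx_n\|\le\eta.\end{cases} \tag{3.1}$$

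Each step uses one evaluation of $S$. Suppose that $p\in F(T)$ and $\|x_0-p\|\le R$. By induction, $d_n=\|x_n-p\|\le R$. By Theorem 1.1, the first index $m$ with $\|x_m-Tx_m\|\le\eta$ satisfies $m\le2R/\eta$. Since $T$ is nonexpansive, the second rule applies for all $n\ge m$, and $r_n=\|x_{n+1}-x_n\|\le\eta$ is nonincreasing for $n\ge m$. Put

$$z_n=Sx_n-x_{n+1}\quad(n\ge m),\qquad z=Sp-p,\qquad J(b,\eta)=\int_0^R\frac{2t\,dt}{b^2+2b\,\sigma(t-\eta)}.$$

Then $z_n$ is normal at $x_{n+1}$, and $z$ is normal at $p$.

**Lemma 3.1.** *For every $b>0$, at most $J(b,\eta)$ indices $n\ge m$ satisfy $\|z_n-z\|>b$.*

*Proof.* We have $Sx_n-Sp=(x_{n+1}-p)+(z_n-z)$. Expanding the square and applying (2.1) at $x_{n+1}$ and at $p$, we get

$$d_n^2\ge d_{n+1}^2+\|z_n-z\|^2+2(\|z_n\|+\|z\|)\,\sigma(d_{n+1}). \tag{3.2}$$

Thus the intervals $[d_{n+1},d_n]$, $n\ge m$, do not overlap. They lie in $[0,R]$ and have length at most $\eta$. If $\|z_n-z\|>b$, then

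$$\int_{d_{n+1}}^{d_n}\frac{2t\,dt}{b^2+2b\,\sigma(t-\eta)}\ge\frac{d_n^2-d_{n+1}^2}{b^2+2b\,\sigma(d_{n+1})}\ge1.$$

Summing over these indices proves the lemma. $\square$

**Theorem 3.2.** *The following bounds are achieved by (3.1).*

*(1) For $0<\eta<\varepsilon$, we have $\mathcal N(\varepsilon)\le2R/\eta+J(\varepsilon-\eta,\eta)$. In particular, $\mathcal N(\varepsilon)\le(1+o(1))R^2/\varepsilon^2$.*

*(2) If $C$ is $\kappa$-strongly convex, then*

$$\mathcal N(\varepsilon)\le\frac{4R}{\varepsilon}+1+\frac{\log(4+8/(\kappa\varepsilon))}{2\log(1+\kappa\varepsilon)}=\frac{1+o(1)}{2\kappa\varepsilon}\log\frac1\varepsilon.$$

*Proof.* Take $p\in F(S)$ with $\|x_0-p\|\le R$, so that $z=0$. It is enough to bound the first index $n$ with $\|x_n-Sx_n\|\le\varepsilon$. For $n\ge m$,

$$\|x_n-Sx_n\|\le r_n+\|z_n\|. \tag{3.3}$$

Lemma 3.1 with $b=\varepsilon-\eta$ now gives the first bound in (1). For the second, take $\eta=\varepsilon^{3/2}$ and use $J(b,\eta)\le R^2/b^2$.

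For (2), take $\eta=\varepsilon/2$. Suppose that $\|x_n-Sx_n\|>\varepsilon$ for $m\le n\le m+k$. For these $n$, (3.3) gives $b_n:=\|z_n\|>\varepsilon-r_n\ge\varepsilon/2$. From (3.2),

$$d_{n+1}^2+b_n^2+\kappa b_nd_{n+1}^2\le(d_{n+1}+r_n)^2\le d_{n+1}^2+\kappa b_nd_{n+1}^2+\Big(1+\frac1{\kappa b_n}\Big)r_n^2.$$

Hence

$$r_n^2\ge\frac{\varepsilon^2}{4+8/(\kappa\varepsilon)}. \tag{3.4}$$

On the other hand, for $m\le n<m+k$, (2.1) gives

$$\begin{aligned}r_nr_{n+1}&\ge\langle Sx_{n+1}-Sx_n,\,x_{n+2}-x_{n+1}\rangle\\&=r_{n+1}^2+\langle z_{n+1}-z_n,\,x_{n+2}-x_{n+1}\rangle\\&\ge r_{n+1}^2\Big(1+\frac\kappa2(b_n+b_{n+1})\Big)\ge r_{n+1}^2\big(1+\kappa(\varepsilon-r_n)\big).\end{aligned}$$

This can be rewritten as

$$\frac1{r_{n+1}}-\frac1\varepsilon\ge(1+\kappa\varepsilon)\Big(\frac1{r_n}-\frac1\varepsilon\Big).$$

Since $r_m\le\varepsilon/2$, we obtain $r_{m+k}\le\varepsilon(1+\kappa\varepsilon)^{-k}$. Together with (3.4), this yields $(1+\kappa\varepsilon)^{2k}\le4+8/(\kappa\varepsilon)$. As $m\le4R/\varepsilon$, (2) follows. $\square$

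We turn to lower bounds. The next lemma constructs mappings that move every point a method is likely to find by exactly $\varepsilon$ in one fixed direction, and that nevertheless have a fixed point.

**Lemma 3.3.** *For each integer $N\ge0$ and $s_1,\mu>0$, there is an integer $M=M(N,s_1,\mu)$ with the following property.*

*Let $a\in C$, let $\nu$ be a unit vector, and let $\{e_{ji}:0\le j\le N,\ 1\le i\le M\}$ be an orthonormal family in $\nu^\perp$ with span $V$. Put $K=B_V(s_1)$, and for $x\in C$ write*

$$x=a+u+t\nu,\qquad u\perp\nu,\qquad v=P_Ku.$$

*Let $\varepsilon>0$, $h,\kappa,\Lambda\ge0$, $\theta=\kappa\varepsilon<1$ and $0<s\le\min\{s_1,R\}$. Define $\xi_j=\xi_0(1-\theta)^j>0$ by $\sum_{j=0}^N\xi_j^2=s^2$. Suppose that for every choice of $e_j\in\{e_{j1},\dots,e_{jM}\}$, $0\le j\le N$, the vector $\xi=\sum_j\xi_je_j$ satisfies*

*(B1) $a+\xi\in C$;*

*(B2) $t+\kappa\langle\xi,v-\xi\rangle\le h+\Lambda\|u-v\|$ for all $x\in C$.*

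*Suppose also that*

*(B3) $(1-\theta)^2\xi_N^2\ge(1+\Lambda^2+\kappa^2s^2)\varepsilon^2+2\varepsilon h+\mu$.*

*Then $\mathcal N(\varepsilon')>N$ for all $0<\varepsilon'<\varepsilon$.*

*Proof.* Put $\delta=\mu/(2s_1\sqrt{N+1})$ and take $M\ge4(N+1)s_1^2/\delta^2$. The function $\psi(y)=\operatorname{sgn}(y)\max\{|y|-\delta,0\}$ is $1$-Lipschitz and vanishes on $[-\delta,\delta]$. It satisfies $|\psi(y)|\le|y|$ and $|\psi(y)-y|\le\delta$.

We first construct a problem for each choice of $e_0,\dots,e_N$. Write $v_j=\langle v,e_j\rangle$ and define

$$S_0x=a+\xi_0e_0+\sum_{j=0}^{N-1}\psi(v_j)e_{j+1}+(t+\varepsilon)\nu.$$

This mapping is nonexpansive. Put $p=a+\xi$ and $G=\{x\in C:|v_N|\le\delta\}$. We claim that

$$\|S_0x-p\|\le\|x-p\|\qquad(x\in G). \tag{3.5}$$

Since $\xi\in K$, we have

$$\|x-p\|^2\ge\|u-v\|^2+\|v-\xi\|^2+t^2.$$

For $x\in G$ we have $\psi(v_N)=0$. Using $\xi_{j+1}=(1-\theta)\xi_j$ and $2\delta\sum_j\xi_j\le\mu$, we get

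$$\begin{aligned}\|S_0x-p\|^2&=\sum_{j=0}^N\big(\psi(v_j)-(1-\theta)\xi_j\big)^2-(1-\theta)^2\xi_N^2+(t+\varepsilon)^2\\&\le\|v-(1-\theta)\xi\|^2+\mu-(1-\theta)^2\xi_N^2+(t+\varepsilon)^2.\end{aligned}$$

Therefore

$$\begin{aligned}\|S_0x-p\|^2-\|x-p\|^2\le{}&2\varepsilon\big(t+\kappa\langle\xi,v-\xi\rangle\big)-\|u-v\|^2\\&+(1+\kappa^2s^2)\varepsilon^2+\mu-(1-\theta)^2\xi_N^2.\end{aligned}$$

By (B2), the first line on the right is at most $2\varepsilon h+\Lambda^2\varepsilon^2$. So (B3) gives (3.5).

Since $S_0$ has no fixed point, (3.5) shows that $p\notin G$. By (3.5) and Lemma 2.1, there is a nonexpansive $S:C\to H$ with $S=S_0$ on $G$ and $Sp=p$. By (B1), $p\in C$, and $\|a-p\|=s\le R$. Thus $(S,a)$ is a problem, and

$$\|x-Sx\|\ge\langle Sx-x,\nu\rangle=\varepsilon\qquad(x\in G). \tag{3.6}$$

Next, fix a method with $N$ evaluations and a value of its seed. Choose $e_0,\dots,e_N$ independently and uniformly from their respective blocks. Consider an auxiliary run from $a$ in which the query $w_k$, $k<N$, is answered by the formula for $S_0w_k$ with the sum restricted to $j<k$. By induction, $w_k$ in this run depends only on $e_0,\dots,e_{k-1}$.

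Let $v^k\in K$ be the vector $v$ associated with $w_k$. By Bessel's inequality, at most $s_1^2/\delta^2$ vectors $e_{ji}$ satisfy $|\langle v^k,e_{ji}\rangle|>\delta$. Hence, with probability at least $1-(N+1)s_1^2/(M\delta^2)\ge3/4$,

$$|\langle v^k,e_j\rangle|\le\delta\qquad(0\le k\le j\le N).$$

On this event all $w_k$ lie in $G$ and the omitted terms vanish. So the auxiliary run is the true run on $(S,a)$, and (3.6) applies to its output.

Averaging over the seed, we find that on one of these finitely many problems the method achieves accuracy $\varepsilon'$ with probability at most $1/4$. $\square$

**Theorem 3.4.** *Let $0<s\le R$ and $\omega(s)<\infty$.*

*(1) For every $\varepsilon>0$,*

$$\mathcal N(\varepsilon)+1\ge\frac{s^2}{\varepsilon^2+2\varepsilon\,\omega(s)}.$$

*(2) If $C$ has nonempty interior, then, reading the right side as $\infty$ when $\omega(s)=0$,*

$$\liminf_{\varepsilon\to0}\frac{\varepsilon\,\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{s^2}{4\,\omega(s)}.$$

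*Proof.* Suppose that (1) fails, and put $N=\mathcal N(\varepsilon)$. There are $\varepsilon_1>\varepsilon$, $h>\omega(s)$ and $\mu>0$ with $s^2/(N+1)\ge\varepsilon_1^2+2\varepsilon_1h+\mu$. Take $a,\nu,W$ as in (2.2), and choose the $e_{ji}$ in $W$. Lemma 3.3, with $\varepsilon_1$ in place of $\varepsilon$, $s_1=s$ and $\kappa=\Lambda=0$, gives $\mathcal N(\varepsilon)>N$. This is a contradiction.

For (2), take (2.2) with $h>\omega(s)$. Form a convex combination of the disc and a ball contained in $C$, giving small weight to the ball. We obtain a new centre $a$, a number $r>0$, and numbers $s_1<s$ and $h_1>0$, as close to $s$ and $h$ as we wish, such that

$$a+B_W(s_1)+B_H(r)\subset C\subset\{y:\langle\nu,y-a\rangle\le h_1\}.$$

Fix $0<s_0<s_1$, and put

$$\kappa_0=\frac{2h_1}{s_1^2-s_0^2},\qquad\Lambda=\frac{h_1}{r}.$$

It suffices to show that the lower limit is at least $1/(2\kappa_0)$.

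Define a convex function $g:\nu^\perp\to[0,\infty]$ by

$$g(u)=\inf\{h_1-t:a+u+t\nu\in C\}.$$

Let $v\in B_W(s_1)$, $u\in\nu^\perp$ and $d=\|u-v\|>0$. The point $v'=v+r(v-u)/d$ satisfies $g(v')\le h_1$. Convexity gives $(r+d)g(v)\le rg(u)+dh_1$, and hence

$$g(u)\ge g(v)-\Lambda\|u-v\|. \tag{3.7}$$

In particular, $g$ is $\Lambda$-Lipschitz on $B_W(s_1)$, where its values lie in $[0,h_1]$.

For small $\varepsilon$, with $\kappa_0\varepsilon<1$, let $N$ be the largest integer such that

$$\kappa_0s_0^2(1-\kappa_0\varepsilon)^{2(N+1)}\ge(4+2\Lambda^2)\varepsilon. \tag{3.8}$$

Then $N\sim\log(1/\varepsilon)/(2\kappa_0\varepsilon)$. Put $\mu=\varepsilon^2$ and $M=M(N,s_1,\mu)$. By Lemma 2.3, there is $V\subset W$ of dimension $(N+1)M$ such that $g$ has oscillation at most $\varepsilon$ on each sphere about $0$ in $K=B_V(s_1)$. Let $\{e_{ji}\}$ be an orthonormal basis of $V$, and define

$$\phi(\tau)=\max\{g(\tau e):e\in V,\ \|e\|=1\}\qquad(|\tau|\le s_1).$$

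The function $\phi$ is even, convex and $\Lambda$-Lipschitz, with values in $[0,h_1]$. Moreover,

$$\phi(\|v\|)-\varepsilon\le g(v)\le\phi(\|v\|)\qquad(v\in K). \tag{3.9}$$

There is $\bar s\in[s_0,s_1)$ at which the right derivative satisfies $\phi'_+(\bar s)\le\kappa_0\bar s$, since otherwise integration would give $\phi(s_1)-\phi(s_0)>h_1$. Put

$$\kappa=\frac{\phi'_+(\bar s)}{\bar s},\qquad\bar a=a+(h_1-\phi(\bar s))\nu.$$

Then $0\le\kappa\le\kappa_0$ and $\kappa\bar s\le\Lambda$. We verify the hypotheses of Lemma 3.3 with $\bar a,\bar s,\varepsilon$ in place of $a,s,h$.

Let $\xi\in V$ and $\|\xi\|=\bar s$. The set $C$ contains $a+\xi+t\nu$ for $0\le t\le h_1-g(\xi)$. So (3.9) gives $\bar a+\xi\in C$, which is (B1). Applying this also to $-\xi$, we get $\bar a\in C$.

Let $x=\bar a+u+t\nu\in C$ with $u\perp\nu$, and put $v=P_Ku$. By the definition of $g$, (3.7), (3.9) and the convexity of $\phi$,

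$$\begin{aligned}t\le\phi(\bar s)-g(u)&\le\phi(\bar s)-\phi(\|v\|)+\varepsilon+\Lambda\|u-v\|\\&\le-\kappa\bar s(\|v\|-\bar s)+\varepsilon+\Lambda\|u-v\|\\&\le-\kappa\langle\xi,v-\xi\rangle+\varepsilon+\Lambda\|u-v\|.\end{aligned}$$

This is (B2).

Finally, the right side of (B3) is at most $(4+2\Lambda^2)\varepsilon^2$. Since $\theta\le\kappa_0\varepsilon$, its left side satisfies

$$(1-\theta)^2\xi_N^2=\frac{\bar s^{\,2}}{\sum_{i=1}^{N+1}(1-\theta)^{-2i}}\ge s_0^2\,\kappa_0\varepsilon\,(1-\kappa_0\varepsilon)^{2(N+1)}.$$

Thus (B3) follows from (3.8). Lemma 3.3 gives $\mathcal N(\varepsilon/(1+\varepsilon))>N$, and the lower limit is at least $1/(2\kappa_0)$. $\square$

We can now prove the main result.

**Theorem 3.5.** *Suppose that $C\ne H$ contains a ball of radius $\rho>0$. Then, for every $R>0$,*

$$\liminf_{\varepsilon\to0}\frac{\varepsilon\,\mathcal N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac\rho2.$$

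*Consequently, if $C$ has nonempty interior, then $\mathcal N(\varepsilon)=O(1/\varepsilon)$ if and only if $C=H$.*

*Proof.* Let $c$ be the centre of the ball. Increasing $\rho$, we may assume that $\rho$ is the distance from $c$ to $H\setminus C$. Given $\delta>0$, choose $y\notin C$ with $\|y-c\|<\rho+\delta$. Separating $y$ from $C$, we find a unit vector $\nu$ with $\langle\nu,x-c\rangle\le\rho+\delta$ for all $x\in C$.

For $0<s<\rho$, condition (2.2) holds with

$$a=c+\sqrt{\rho^2-s^2}\,\nu,\qquad W=\nu^\perp,\qquad h=\delta+\rho-\sqrt{\rho^2-s^2}.$$

Hence $\omega(s)\le\rho-\sqrt{\rho^2-s^2}$. Apply Theorem 3.4(2) and let $s\to0$. The case $C=H$ is covered by Theorem 1.1. $\square$

**Remark 3.6.** The lower bounds remain true for mappings that are defined on $H$ and may be evaluated anywhere, provided the output must lie in $C$. Indeed, one can replace each hard mapping $S$ by $SP_C$. We do not claim that the upper and lower bounds match for every $C$, because $\sigma$ detects flatness in a single direction, whereas $\omega$ requires infinitely many directions.

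## 4 Applications

We now apply Theorems 3.2, 3.4 and 3.5 to classes of sets for which the bounds do match. We begin with flat boundaries.

**Theorem 4.1.** *Assume one of the following.*

*(1) $\omega(s)=0$ for all $s<R$, as is the case for a closed half-space.*

*(2) $H=L^2(0,1)$, $C=\{x:|x|\le1\text{ a.e.}\}$ and $R\le1$.*

*Then $\mathcal N(\varepsilon)\sim R^2/\varepsilon^2$. The shrinking projection method (1.1) reaches $\|x_n-Sx_n\|\le\varepsilon$ at an index $n\le4R^2/\varepsilon^2$, and so it is optimal up to a factor $4+o(1)$.*

*Proof.* The upper bound for $\mathcal N$ is Theorem 3.2(1). In case (1), the lower bound follows from Theorem 3.4(1) by letting $s\to R$.

In case (2), fix $s<R$. Let $a$ be the indicator function of $(s^2,1)$, and put $\nu=a/\|a\|$. Then $\langle\nu,x-a\rangle\le0$ on $C$. Divide $(0,s^2)$ into $N+1$ equal intervals, and let $e_{ji}$ be the normalized $i$-th Rademacher function of the $j$-th interval. With $s_1=s$ and $h=\kappa=\Lambda=0$, every $\xi$ in Lemma 3.3 takes the values $\pm1$ on $(0,s^2)$ and vanishes elsewhere. So (B1) and (B2) hold. As in Theorem 3.4(1), we obtain $\mathcal N(\varepsilon)+1\ge s^2/\varepsilon^2$. Now let $s\to R$.

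For (1.1), we use the estimates from the proof in [13]:

$$\|x_n-x_0\|\le R,\qquad\|x_n-Sx_n\|\le2\|x_{n+1}-x_n\|,$$

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$

They imply $\sum_n\|x_n-Sx_n\|^2\le4R^2$, which proves the last assertion. $\square$

Next we consider curved boundaries.

**Theorem 4.2.** *(1) If $C\ne H$ is strongly convex and has nonempty interior, then $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.*

*(2) Let $q>2$ and $c_1,c_2>0$. If $\sigma(t)\ge c_1t^q$ for all $t>0$ and $\omega(t)\le c_2t^q$ for small $t$, then $\mathcal N(\varepsilon)=\Theta(\varepsilon^{-2+2/q})$. For a unit vector $\nu$, these hypotheses hold for*

$$C=\{u+t\nu:u\perp\nu,\ \|u\|^q+|t|^q\le1\}.$$

*Proof.* Part (1) follows from Theorems 3.2(2) and 3.5.

If $\sigma(t)\ge c_1t^q$ with $q\ge2$, then for small $b$,

$$J(b,b)\le b^{-2+2/q}+\frac{2^q}{c_1b}\int_{b^{1/q}}^Rt^{1-q}\,dt. \tag{4.1}$$

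For $q>2$, Theorem 3.2(1) with $\eta=\varepsilon/2$ gives the upper bound in (2). Theorem 3.4(1) with $s=\varepsilon^{1/q}$ gives the lower bound.

In the example, $\omega(s)\le1-(1-s^q)^{1/q}\le s^q$ for $s<1$. The norm $|\cdot|_q$ with unit ball $C$ satisfies $|x|_q\le\|x\|\le\sqrt2\,|x|_q$. The parallelogram law, applied to each component, gives

$$\Big|\frac{x+y}2\Big|_q^q+\Big|\frac{x-y}2\Big|_q^q\le1\qquad(x,y\in C).$$

So $C$ contains the ball of radius $q^{-1}(\|x-y\|/\sqrt8)^q$ about $(x+y)/2$. Testing a unit normal at $x$ against this ball yields $\sigma(t)\ge(2/q)(t/\sqrt8)^q$. $\square$

For the following sets we obtain the leading constant as well.

**Theorem 4.3.** *Let $Q\ne0$ be a bounded positive semidefinite self-adjoint operator, and let $C=\{x:\langle Qx,x\rangle\le1\}$. Suppose that the least spectral value $\ell$ of $Q$ belongs to its essential spectrum. Then*

$$\mathcal N(\varepsilon)\sim\frac{\|Q\|^{1/2}}{2\ell}\cdot\frac{\log(1/\varepsilon)}{\varepsilon}\quad\text{if }\ell>0,\qquad\qquad\mathcal N(\varepsilon)\sim\frac{R^2}{\varepsilon^2}\quad\text{if }\ell=0.$$

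*Proof.* At a boundary point $x$, the unit normal is $\nu=Qx/\|Qx\|$, and $\|Qx\|\le\|Q\|^{1/2}$. For $y\in C$, expanding $\langle Qy,y\rangle\le1$ about $x$ gives $2\langle Qx,x-y\rangle\ge\ell\|x-y\|^2$. Thus, if $\ell>0$, the set $C$ is $\ell\|Q\|^{-1/2}$-strongly convex, and Theorem 3.2(2) gives the upper bound.

Let $\ell s^2<1$, and let $\delta>0$ be small. Choose a boundary point $x$ with $\|Qx\|\ge\|Q\|^{1/2}-\delta$. Let $W$ be the intersection of $\nu^\perp$ with the spectral subspace of $Q$ for $[\ell,\ell+\delta]$; it is infinite-dimensional. With $\lambda=\sqrt{1-(\ell+\delta)s^2}$, condition (2.2) holds for $a=\lambda x$ and $h=(1-\lambda)/\|Qx\|$. Letting $\delta\to0$, we obtain

$$\omega(s)\le\|Q\|^{-1/2}\big(1-\sqrt{1-\ell s^2}\big).$$

If $\ell>0$, apply Theorem 3.4(2) and let $s\to0$. If $\ell=0$, apply Theorem 4.1. $\square$

Our last application concerns a mapping $A:C\to H$ that is $\alpha$-inverse-strongly monotone for a given $\alpha>0$. Equivalently, $I-2\alpha A$ is nonexpansive. Let $VI(C,A)$ be the set of $u\in C$ at which $-Au$ is normal. It is well known that $A$ is constant on $VI(C,A)$, and the convergence proofs in [13, 15] show that $A$ approaches this constant along the iterates.

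Let $\mathcal N'(\varepsilon)$ be defined like $\mathcal N(\varepsilon)$, with evaluations of $A$ in place of $S$. The assumption is now that $\|x_0-u\|\le R$ for some $u\in VI(C,A)$, and the goal is a point $x\in C$ with $2\alpha\|Ax-Au\|\le\varepsilon$. The value $Au$ is not known to the method.

**Theorem 4.4.** *For every $C$ and $\varepsilon>0$,*

$$\mathcal N(\varepsilon)\le\mathcal N'(\varepsilon)\le\frac{8R}\varepsilon+2J\Big(\frac\varepsilon4,\frac\varepsilon4\Big)+1.$$

*In particular, $\mathcal N'(\varepsilon)=\Theta(\mathcal N(\varepsilon))$ in all cases of Theorems 4.1–4.3.*

*Proof.* Given a problem $(S,x_0)$, put $A=(I-S)/(2\alpha)$. Every $u\in F(S)$ lies in $VI(C,A)$ and satisfies $Au=0$. This proves the first inequality.

For the second, run (3.1) with $S=I-2\alpha A$ and $\eta=b=\varepsilon/4$. We may take $p=u$ in Lemma 3.1, so that $z=-2\alpha Au$. Put $k=\lfloor J(b,b)\rfloor$. At least $k+1$ of the vectors $z_m,\dots,z_{m+2k}$ lie within $b$ of $z$.

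We use a majority rule, as in [11]. Select $n\in\{m,\dots,m+2k\}$ such that $z_n$ lies within $2b$ of at least $k+1$ of these vectors. Such an index exists. Since two majorities intersect, any such index satisfies $\|z_n-z\|\le3b$. Therefore

$$2\alpha\|Ax_n-Au\|=\|(z_n-z)+(x_{n+1}-x_n)\|\le3b+\eta=\varepsilon.$$

We have used $m+2k+1$ evaluations, and $m\le8R/\varepsilon$. The last assertion follows from (4.1) and $J(b,b)\le R^2/b^2$. $\square$
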